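# A Short Proof of Exponential Learning for Thompson Sampling in Discounted Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the guarantees obtained by Adelman, Keceli and Olivares Nadal for Thompson sampling (TS) in discounted Markov decision processes with Borel state and action spaces and finitely many parameters. We show that the expected square root of each likelihood ratio decreases geometrically, by applying one identity to two test functions. Exponential decay of the expected residual regret follows, with explicit constants and no concentration inequality. Summing the bounds gives complete learning and almost sure convergence of the residual regret, both at an exponential rate. The two existence-of-limit assumptions of the original paper are not needed. Neither is the boundedness of the log-likelihood increments, which the original proof uses but its hypotheses do not imply.

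## 1. Introduction

A decision-maker controls a discounted Markov decision process (MDP) whose rewards and transitions depend on an unknown element $\theta$ of a finite set. Under Thompson sampling (Thompson 1933), she draws a parameter from her posterior in every period and takes the control that is optimal for the draw. Adelman, Keceli and Olivares Nadal (2024), henceforth AKO, evaluate this rule by its *residual regret*, the discounted reward still to be lost from period $n$ onward. Their central result is that its expectation decays exponentially (their Proposition 5.3). Assuming that the relevant limits exist, they also obtain complete learning (their Theorem 1) and almost sure convergence of the residual regret to zero (their Corollary 6.2).

All three results rest on a posterior estimate adapted from Kim (2017, Lemma 4). That argument splits each log-likelihood ratio into a martingale and a drift, bounds the drift by relative entropy, and bounds the martingale increments. It then applies Azuma's inequality and estimates the posterior separately on a good event and on its complement. Gimelfarb and Kim (2023) extend the scheme to finite models with uninformative actions. They use the fact that TS takes only controls that are optimal for some parameter, and they count visits to an informative state with a second concentration inequality, based on a Doeblin minorization.

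A different tradition, going back to Kakutani (1948), works with square roots of likelihood ratios. Our closest source is Walker (2004, proof of Theorem 4), who treats independent observations. From it we borrow the idea of bounding posterior masses by their square roots and taking expectations one step at a time. Hellinger distances averaged over states appear in test-based posterior bounds for Markov chains (Ghosal and van der Vaart 2007) and MDPs (Li and Laber 2019). Agarwal and Zhang (2022) use Hellinger losses for episodic posterior sampling.

Walker's contraction requires a uniform Hellinger gap, which AKO's assumptions do not provide. The step we add is that AKO's lower bound on the densities converts a pointwise gap into a uniform contraction one period later.

### 1.1 Contributions

**We replace the concentration argument by a scalar recursion.** Lemma 5.2 proves the posterior estimate from first principles, under AKO's hypotheses. The regret bound, Theorem 1, then follows by summing a geometric series.

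**We obtain both almost sure results from one summation.** Corollary 6.1 replaces two proofs by contradiction, removes AKO's Assumptions 3 and 4, and supplies a rate.

**We avoid a step that the original hypotheses do not justify.** AKO infer bounded martingale increments from lower bounds on the densities. Appendix B shows that this inference can fail. Our proof covers such models, so their conclusions stand.

### 1.2 Structure of the paper

Sections 2–4 recall the model, the regret and the algorithm. Sections 5 and 6 contain the whole proof, and Section 7 concludes. The appendices serve only for comparison: Appendix A recovers the constants of the Azuma argument whenever they are defined, and Appendix B gives a model in which they are not.

## 2. Model Setup

### 2.1 The Process for a Known Parameter

The state space $\mathcal X$ and the control space $\mathcal U$ are Borel, and $\mathcal U(x)$ is the set of controls admissible at $x$. Rewards lie in a compact set $\mathscr R_c\subset[0,\infty)$, and the discount factor is $\beta\in[0,1)$. The parameter set $\mathcal P$ is finite. To avoid a trivial case, it has at least two elements.

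Under $\gamma\in\mathcal P$, an admissible pair $(x,u)$ produces a reward and a next state with jointly measurable density

$$
p^\gamma(r,y\mid x,u)=f^\gamma(r\mid x,u)\,q^\gamma(y\mid x,u)
$$

with respect to $m=\lambda\otimes\eta$. Here $\lambda$ and $\eta$ are $\sigma$-finite measures on $\mathscr R_c$ and $\mathcal X$. Let $r^\gamma(x,u)$ be the mean reward and $\nu^\gamma$ the optimal discounted value function. The following consequence of AKO's Assumption 1 is in force throughout.

**Assumption 1.** Each $\gamma\in\mathcal P$ has a stationary deterministic optimal policy, given by a measurable map $\mu^\gamma:\mathcal X\to\mathcal U$, and

$$
\nu^\gamma(x)=\max_{u\in\mathcal U(x)}\Big\{r^\gamma(x,u)+\beta\int \nu^\gamma(y)\,q^\gamma(y\mid x,u)\,\eta(dy)\Big\}. \tag{1}
$$

Since $\nu^\gamma$ is the value of $\mu^\gamma$, conditioning on the first transition shows that $u=\mu^\gamma(x)$ attains this maximum.

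### 2.2 Learning with Sampling

Fix the true parameter $\theta$ and an initial state $x_0$. Let $M$ be any upper bound on $r^\theta$, for example $\max\mathscr R_c$. Then $0\le\nu^\theta\le M/(1-\beta)$.

In period $t$ the decision-maker sees the history

$$
H_t=(X_0,\Theta_0,U_0,R_0,\dots,X_{t-1},\Theta_{t-1},U_{t-1},R_{t-1},X_t),
$$

draws a sample $\Theta_t\in\mathcal P$, and applies a control $U_t$. Given $\mathcal G_t=\sigma(H_t,\Theta_t,U_t)$, the pair $(R_t,X_{t+1})$ has density $p^\theta(\cdot\mid X_t,U_t)$. We write $\mathbb E$ for expectation under $\theta$, $x_0$ and the TS policy of Section 4. Relations between random variables hold almost surely (a.s.).

## 3. Metrics of Regret

**Definition.** The *residual regret* and the *expected residual regret* in period $n$ are

$$
\mathsf R(n)=\nu^\theta(X_n)-\mathbb E\Big[\sum_{t\ge n}\beta^{t-n}R_t\,\Big|\,H_n\Big],
\qquad
\mathcal R(n)=\mathbb E[\mathsf R(n)].
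$$

## 4. Thompson Sampling

**Posterior update.** Let $\pi_0$ be a prior with $\pi_0(\theta)>0$, and put $k_\gamma=\pi_0(\gamma)/\pi_0(\theta)$. The likelihood and the posterior are the following functions of $H_t$:

$$
\mathcal L_t^\gamma=\prod_{j=0}^{t-1}p^\gamma(R_j,X_{j+1}\mid X_j,U_j),
\qquad
\pi_t(\gamma)=\frac{\pi_0(\gamma)\mathcal L_t^\gamma}{\sum_{\zeta\in\mathcal P}\pi_0(\zeta)\mathcal L_t^\zeta}.
$$

**Decision rule.** Given $H_t$, TS draws $\Theta_t$ from $\pi_t$ and sets $U_t=\mu^{\Theta_t}(X_t)$. In particular, it uses at most $|\mathcal P|$ different controls in any state.

## 5. Expected Residual Regret Bounds

We first bound the regret by the probabilities of drawing a wrong sample. The telescoping sum below is standard in adaptive control (Schäl 1987, Hernández-Lerma 1989), and AKO use it as well.

**Lemma 5.1 (Regret and sampling error).** For every $n\ge0$,

$$
0\le \mathsf R(n)\le\frac{M}{1-\beta}\sum_{t\ge n}\beta^{t-n}\,\mathbb E[1-\pi_t(\theta)\mid H_n].
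$$

*Proof of Lemma 5.1.* The variables $D_t=\nu^\theta(X_t)-R_t-\beta\nu^\theta(X_{t+1})$ are uniformly bounded, so telescoping gives $\mathsf R(n)=\sum_{t\ge n}\beta^{t-n}\mathbb E[D_t\mid H_n]$. By (1), $\mathbb E[D_t\mid\mathcal G_t]$ is nonnegative and vanishes when $\Theta_t=\theta$. Since $D_t\le\nu^\theta(X_t)\le M/(1-\beta)$,

$$
0\le\mathbb E[D_t\mid\mathcal G_t]\le\frac{M}{1-\beta}\,\mathbf 1\{\Theta_t\ne\theta\}.
$$

Condition on $H_t$, then on $H_n$, and sum. ∎

To bound the sampling error we use the following hypothesis.

**Assumption 2.**

1. There is $c>0$ such that $p^\gamma\ge c$ for all $\gamma\in\mathcal P$.
2. For every $\gamma\neq\theta$ and every admissible $(x,u)$, the densities $p^\theta(\cdot\mid x,u)$ and $p^\gamma(\cdot\mid x,u)$ define different distributions.

Both parts follow from AKO's Assumption 2. It bounds each $f^\gamma$ and $q^\gamma$ away from zero, which gives part 1 because $\mathcal P$ is finite. It also bounds the relative entropy of the two distributions away from zero, which gives part 2.

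For $\gamma\ne\theta$, define

$$
g_\gamma(x)=\min_{\zeta\in\mathcal P}\Big\{1-\int\sqrt{p^\theta p^\gamma}\,\big(r,y\mid x,\mu^\zeta(x)\big)\,m(dr,dy)\Big\},
\qquad
\delta_\gamma=c\int g_\gamma(y)\,m(dr,dy).
$$

Each term in the minimum equals $\frac12\int(\sqrt{p^\theta}-\sqrt{p^\gamma})^2\,dm$, which is positive by part 2. There are finitely many terms, so $g_\gamma$ is measurable with values in $(0,1]$. Hence $0<\delta_\gamma\le\int p^\theta\,dm=1$. Our constants are

$$
b_\theta=\min_{\gamma\ne\theta}\delta_\gamma>0,
\qquad
a_\theta=e^{b_\theta}\sum_{\gamma\ne\theta}\sqrt{k_\gamma}. \tag{2}
$$

**Lemma 5.2 (Posterior sampling error).** Under Assumption 2, for every $t\ge0$,

$$
\mathbb E[1-\pi_t(\theta)]\le a_\theta e^{-b_\theta t}.
$$

*Proof of Lemma 5.2.* Fix $\gamma\ne\theta$, and let $W_t=\sqrt{\mathcal L_t^\gamma/\mathcal L_t^\theta}$ and $w_t=\mathbb E[W_t]$. Because $(R_t,X_{t+1})$ has conditional density $p^\theta$, every measurable $\psi:\mathcal X\to[0,1]$ satisfies

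$$
\mathbb E[W_{t+1}\psi(X_{t+1})\mid\mathcal G_t]
=W_t\int\psi(y)\sqrt{p^\theta p^\gamma}\,(r,y\mid X_t,U_t)\,m(dr,dy). \tag{3}
$$

Take $\psi=1$. Since $U_t=\mu^{\Theta_t}(X_t)$, the integral is at most $1-g_\gamma(X_t)$, so

$$
w_{t+1}\le w_t-\mathbb E[W_t\,g_\gamma(X_t)]\le w_t. \tag{4}
$$

Take $\psi=g_\gamma$. Since $\sqrt{p^\theta p^\gamma}\ge c$, the integral is at least $\delta_\gamma$, so

$$
\mathbb E[W_{t+1}\,g_\gamma(X_{t+1})]\ge\delta_\gamma w_t. \tag{5}
$$

Together, (4) and (5) give

$$
w_{t+2}\le w_{t+1}-\delta_\gamma w_t\le(1-\delta_\gamma)\,w_{t+1}\le e^{-b_\theta}w_{t+1}.
$$

As $w_1\le w_0=1$, it follows that $w_t\le e^{-b_\theta(t-1)}$ for all $t\ge0$. Finally, posterior masses are at most one, so

$$
\pi_t(\gamma)\le\sqrt{\pi_t(\gamma)/\pi_t(\theta)}=\sqrt{k_\gamma}\;W_t.
$$

Take expectations and sum over $\gamma\ne\theta$. ∎

The main result is now immediate.

**Theorem 1 (Exponential decay of the expected residual regret).** Under Assumption 2, for every initial state and every $n\ge0$,

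$$
0\le\mathcal R(n)\le\frac{M\,a_\theta e^{-b_\theta n}}{(1-\beta)(1-\beta e^{-b_\theta})}\le\frac{M\,a_\theta e^{-b_\theta n}}{(1-\beta)^2}.
$$

*Proof of Theorem 1.* Take expectations in Lemma 5.1, insert Lemma 5.2, and sum the geometric series. ∎

This is the bound of AKO's Proposition 5.3 without its factor $2(1+\beta)$. AKO take $a_\theta$ and $b_\theta$ from the Azuma argument. Whenever those constants are defined, Theorem 1 also holds with them (Appendix A).

## 6. Almost Sure Learning

The two exponential bounds are summable, and this yields both sample-path results.

**Corollary 6.1 (Complete learning and vanishing residual regret).** Under Assumption 2, for every $b\in[0,b_\theta)$,

$$
e^{bn}\big(1-\pi_n(\theta)\big)\to0
\quad\text{and}\quad
e^{bn}\,\mathsf R(n)\to0
\qquad\text{a.s.}
$$

*Proof of Corollary 6.1.* Let $Y_n$ be either $1-\pi_n(\theta)$ or $\mathsf R(n)$. In both cases $Y_n\ge0$, and Lemma 5.2 or Theorem 1 gives $\mathbb E\big[\sum_n e^{bn}Y_n\big]<\infty$. The series is therefore finite a.s., so its terms tend to zero. ∎

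The case $b=0$ gives AKO's Theorem 1 and Corollary 6.2, without assuming that either limit exists.

## 7. Concluding Remarks and Discussion

The proof rests on (4) and (5). By (4), the expected root likelihood ratio falls by an amount that reflects how informative the current state is. By (5), the preceding transition guarantees a fixed amount of such information on average, whatever control was used.

Part 2 of Assumption 2 served only to make $\delta_\gamma$ positive. All conclusions therefore remain valid if part 1 holds and each $g_\gamma$ is positive on some set of positive $\eta$-measure. The remaining states may carry no information at all. We do not claim that the exponent in (2) is optimal.

## Appendices

### A. Recovering the Constants of the Azuma Argument

Let $\ell_j^\gamma=\log(p^\theta/p^\gamma)(R_j,X_{j+1}\mid X_j,U_j)$. The proof of AKO's Lemma 5.2 requires numbers $\epsilon,d>0$ such that, for all $j$ and all $\gamma\ne\theta$,

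$$
\mathbb E[\ell_j^\gamma\mid H_j]\ge\epsilon,
\qquad
\big|\ell_j^\gamma-\mathbb E[\ell_j^\gamma\mid H_j]\big|\le d. \tag{6}
$$

For a threshold $\kappa\in(0,\epsilon)$, the Azuma argument separates the event that all the martingales lie in $[-\kappa t,\kappa t]$ from its complement. This bounds $\mathbb E[1-\pi_t(\theta)]$ by

$$
B_\kappa(t)=\sum_{\gamma\ne\theta}\Big(k_\gamma e^{-(\epsilon-\kappa)t}+2e^{-\kappa^2t/(2d^2)}\Big).
$$

Its constants come from dominating $B_\kappa$ by a single exponential. Replacing our square root by another power recovers this bound for every threshold. We use Hoeffding's lemma (Hoeffding 1963), applied conditionally: if $Z$ has mean zero and $|Z|\le d$, then $\mathbb E[e^{sZ}]\le e^{s^2d^2/2}$ for all real $s$.

**Proposition A.1.** If (6) holds, then $\mathbb E[1-\pi_t(\theta)]\le B_\kappa(t)$ for all $t\ge0$ and $\kappa\in(0,\epsilon)$. Consequently, Theorem 1 holds with any $a_\theta,b_\theta>0$ such that, for some $\kappa$, $B_\kappa(t)\le a_\theta e^{-b_\theta t}$ for all $t$.

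*Proof of Proposition A.1.* Let $s=\min\{1,\kappa/d^2\}$. By Hoeffding's lemma and $sd^2\le\kappa$,

$$
\mathbb E[e^{-s\ell_j^\gamma}\mid H_j]\le e^{-s\epsilon+s\kappa/2}.
$$

Also $\pi_t(\gamma)\le(\pi_t(\gamma)/\pi_t(\theta))^s=k_\gamma^s\prod_{j<t}e^{-s\ell_j^\gamma}$. Successive conditioning therefore gives

$$
\mathbb E[\pi_t(\gamma)]\le z^s e^{-s\kappa t/2},
\qquad z=k_\gamma e^{-(\epsilon-\kappa)t}.
$$

If $s=1$, this is at most $z$. Otherwise $s=\kappa/d^2$, and $z^s\le z+1$ shows that it is at most $z+e^{-\kappa^2t/(2d^2)}$. Summing over $\gamma\ne\theta$ proves the first claim. The second follows from Lemma 5.1 as before. ∎

### B. Analysis of AKO's Assumption 2

The following model satisfies AKO's hypotheses but has neither bounded increments nor a uniform Hellinger gap.

**Example B.1.** Let $\mathcal X=(0,1)$ and $\mathcal P=\{\theta,\gamma\}$, with Lebesgue reference measures and a single control. Rewards are uniform on $[0,1]$ under both parameters. With $I_x=(0,e^{-4/x})$, set

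$$
q^\theta(y\mid x)=1-\frac x2+\frac x2\,e^{4/x}\,\mathbf 1\{y\in I_x\},
\qquad
q^\gamma(y\mid x)=q^\theta(1-y\mid x).
$$

Both densities are at least $1/2$. The function $\log(q^\theta/q^\gamma)$ equals $L(x)$ on $I_x$, equals $-L(x)$ on the disjoint interval $1-I_x$, and vanishes elsewhere, where

$$
L(x)=\log\Big(1+\frac{x\,e^{4/x}}{2-x}\Big)\ge\frac4x-\log\frac2x\ge\frac2x.
$$

The relative entropy in either direction is $\frac x2L(x)\ge1$, so AKO's Assumption 2 holds. Their Assumption 1 holds because there is only one policy.

Given $H_1$, the increment $\ell_1^\gamma$ takes each of the values $\pm L(X_1)$ with positive probability. Thus (6) would force $d\ge2/X_1$ a.s. This is impossible, because $X_1$ has density at least $1/2$ on $(0,1)$.

Moreover, $\sqrt{q^\theta q^\gamma}\ge1-x/2$, so $g_\gamma(x)\le x/2$ and $\inf_x g_\gamma(x)=0$. Replacing $g_\gamma$ by its infimum in (4) therefore gives no contraction, which is why the proof uses (5).
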